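\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf Signum-based Formation Tracking from Arbitrary Initial Positions:\\
Flat Traps and Their Removal by Vanishing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global behavior of the signum law of Vu, Trinh and Ahn, in which a
chain of followers uses distance constraints to track $d$ leaders of unknown
velocity. Without noise, almost global convergence fails in dimensions two and
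three. For an open set of shapes and sufficiently slow leaders, every initial
condition in an open set has a Filippov solution that is trapped in a flat
configuration. Arbitrarily weak Brownian noise removes these traps. Suppose that
the desired simplices are nondegenerate, the signum gain strictly exceeds a bound
on the leaders' speed, and the exponent of the law satisfies $1/3<\alpha<1$. Then,
in the limit of vanishing noise, the followers attain the desired distances and
move with the leaders after a fixed time. This time is the same for all initial
positions, all local frames and all nonanticipating leader motions. The exponent
$1/3$ is sharp. The proof rests on a noise-independent bound for the time that a
bounded descent drift can hold a Brownian particle near a possibly degenerate
strict saddle of an analytic function.
\end{abstract}

\section{Introduction}
A team of vehicles can keep a shape without a shared compass by regulating some of
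its mutual distances. The price is nonconvexity. Distance errors have critical
points at flat configurations, in which an agent is collinear or coplanar with its
neighbors. For smooth gradient laws on suitable graphs, these points attract only
a thin set of initial conditions. This was shown for acyclic directed formations
in \cite{cao} and for undirected triangulated formations in \cite{chen}. Solutions
that start near the thin set are, however, arbitrarily slow.

Better global behavior has been sought by changing the controller. Perturbations
for leaving incorrect equilibria were proposed in \cite{tian}; see also the
comments in \cite{trinh}. The authors of \cite{mehdifar} used bipolar coordinates
to obtain almost global tracking within prescribed error bounds. They also review
designs based on signed areas and on computed target points. Vu, Trinh and Ahn
\cite{vu} kept the gradient of the distance errors and added its componentwise
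signum, evaluated in each follower's own frame. Their first follower tracks leaders
of unknown velocity exactly after a finite time, provided that its potential starts
below the lowest flat critical value $\vartheta$. Local stability of the formation
is then deduced by induction.

In this paper, we ask what the same law does when the threshold $\vartheta$ is
dropped. One might expect almost global convergence, as in the smooth case. This
turns out to be too optimistic without noise and too pessimistic with it.

First, the sliding mode that rejects the leaders' velocity can also lock a follower
onto a moving flat critical point. For an open set of nearly flat shapes in $\R^2$
and $\R^3$, and leaders with speed at most one twelfth of the signum gain, this
happens from an open set of initial conditions. Some Filippov solutions then stay
flat forever (Theorem~\ref{th:trap}).

Second, suppose that the desired simplices are nondegenerate, that the signum gain
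exceeds the leaders' speed by a margin $\eta>0$, and that $1/3<\alpha<1$. If the
followers are subject to Brownian noise of intensity $\sigma\to0$, then the
formation converges in probability from \emph{every} initial condition within a
fixed time (Theorem~\ref{th:main}). The time bound is linear in the number of
followers and does not deteriorate for nearly flat shapes. The leaders may observe
the followers and try to keep them flat. The limit is one of the realizations of
the desired distances, since the law does not distinguish between mirror images.

The main tool is an escape estimate (Theorem~\ref{th:escape}), whose closest
predecessors lie outside formation control. A smooth flow with noise $\sigma$ needs
a time of order $\log(1/\sigma)$ to leave a hyperbolic saddle \cite{kifer}.
Normalized and signed gradient flows were studied in \cite{cortes}. Murray, Swenson
and Kar \cite{murray} bounded the time that the undisturbed normalized flow spends
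near a nondegenerate saddle, for the solutions that miss the saddle. Levy
\cite{levy} treated a discrete version with noise of a tuned size. The selection of
solutions by vanishing noise goes back to \cite{bafico}, and Delarue and Maurelli
\cite{delarue} proved instant escape for a class of continuous gradient fields with
one singular point. In our problem the drift is discontinuous, is not a gradient,
and is partly chosen by an adversary. The saddles need not be isolated: for regular
tetrahedra they fill a circle. Theorem~\ref{th:escape} allows all of this.

Section 2 fixes the notation and states the problem. Section 3 contains the results
and their proofs. Two examples follow in Section 4, and Section 5 lists what remains
open.

\section{Preliminaries}
\subsection{Notation and background}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let
$\sgn^\alpha(z)=z/\|z\|^{1-\alpha}$, with $\sgn^\alpha(0)=0$. The set $\Sgn(z)$ is
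the componentwise signum, with $[-1,1]$ in each component where $z$ vanishes. We use
three standard facts.

\begin{itemize}
\item[(F1)] If $W$ is real analytic near $c$ and $W(c)=0$, then there are
$\omega\in(0,1)$ and $C_0\ge1$ such that $|W|^\omega\le C_0\|\nabla W\|$ near $c$.
This is the {\L}ojasiewicz inequality; see \cite{kurdyka}.
\item[(F2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
In a semialgebraic family of functions of one variable, every member is piecewise
$C^1$ and monotone, with a uniformly bounded number of pieces \cite{dries}.
\item[(F3)] Let $G$ be a locally bounded set-valued map with closed graph and
nonempty convex values. Suppose that $\dot y^m\in G(y^m+\delta^m)$ on a compact
interval, the $y^m$ are uniformly bounded, and $\delta^m\to0$ uniformly. Then a
subsequence converges uniformly to a solution of $\dot y\in G(y)$. The same holds
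with a fixed bounded measurable forcing term \cite{filippov}.
\end{itemize}

\subsection{Problem formulation}
There are $n>d$ agents with positions $p_i\in\R^d$, where $d\ge2$. Agents
$1,\dots,d$ are leaders and have a common velocity $f$. Each follower
$i\in\mc F=\{d+1,\dots,n\}$ has the neighbors $\mc N_i=\{i-d,\dots,i-1\}$. This is
the graph of Procedure~1 in \cite{vu}. We work with $x_i=p_i-p_1$, so that
$x_1,\dots,x_d$ are fixed, and we put $x=(x_i)_{i\in\mc F}$.

\begin{Assumption}\label{as:shape}
For each $i\in\mc F$, the desired distances $d^*_{jl}$ among the agents
$i-d,\dots,i$ are the edge lengths of a nondegenerate $d$-simplex. The leaders are
at their desired distances.
\end{Assumption}

\begin{Assumption}\label{as:speed}
There is $\eta\in(0,\gamma]$ such that $\|f\|\le\gamma-\eta$, where $\gamma$ is the
signum gain.
\end{Assumption}

The paper \cite{vu} also allows $\eta=0$, which we do not treat. Let $\ell$ be any
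upper bound on the desired distances, and let $\mc D$ be the set of $x$ that realize
them. Each follower has two mirror positions relative to its neighbors, so $\mc D$
has $2^{n-d}$ points. The followers obey
\begin{equation}\label{eq:sde}
dx_i=v_i\,dt+\sigma\,dB_i,\qquad v_i=u_i-f,\qquad i\in\mc F,
\end{equation}
where $u_i$ is the control input and $B=(B_i)_{i\in\mc F}$ is a standard Brownian
motion.

\begin{Problem}
Under Assumptions \ref{as:shape}--\ref{as:speed} and the law of \cite{vu},
determine whether $x$ reaches $\mc D$ from all or almost all initial conditions,
and how fast, (i) for $\sigma=0$ and (ii) as $\sigma\to0$.
\end{Problem}

\section{Main Results}
\subsection{The control law and basic estimates}
Let $U_i$ be the orthogonal matrix that converts global coordinates to those of
follower $i$. For $k>0$ and $\alpha\in(0,1)$, the law of \cite{vu} reads
\begin{equation}\label{eq:law}
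z_i=\sum_{j\in\mc N_i}\big(\|x_i-x_j\|^2-d_{ij}^{*2}\big)(x_i-x_j),\qquad
u_i\in-k\sgn^\alpha(z_i)-\gamma U_i^\top\Sgn(U_iz_i).
\end{equation}
For $\sigma>0$, a \emph{solution} is a continuous adapted process that satisfies
\eqref{eq:sde}--\eqref{eq:law} on some filtered probability space. Here $B$ is a
Brownian motion for the filtration, and $f$, $U_i$, $u_i$ are progressively
measurable. Thus the leaders' velocity, and even the frames, may depend on the whole
past. When $f$, $U_i$, $u_i$ are measurable functions of time and state, solutions
exist by Girsanov's theorem, and Lemma~\ref{le:bound} below excludes explosion.

Since $\|U_iz_i\|_1\ge\|z_i\|$, we always have $v_i\in\mc K(z_i)$, where
\begin{equation}\label{eq:K}
\mc K(z)=\big\{-k\sgn^\alpha(z)+w:\ \|w\|\le(\sqrt d+1)\gamma,\
z^\top w\le-\eta\|z\|\big\}.
\end{equation}
The map $\mc K$ satisfies the hypotheses of (F3) and involves neither $f$ nor $U_i$.

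Consider first one follower whose neighbors rest at points $a_1,\dots,a_d$ with the
desired mutual distances. Let $r_1,\dots,r_d$ be its own desired distances. Its
potential is
\[
V(y)=\tfrac14\sum_je_j^2,\qquad e_j=\|y-a_j\|^2-r_j^2,
\]
and $z=\nabla V$. Let $\Pi$ be the hyperplane through the $a_j$, with unit normal
$\nu$. The zeros of $V$ are two mirror points $y^\pm\notin\Pi$. We call the other
critical points \emph{flat}. The threshold $\vartheta$ of \cite{vu} is the least
value of $V$ at a flat critical point. The instability of flat equilibria is well
known (see, e.g., \cite{sun}), and we include a short proof of the version we need.

\begin{Lemma}\label{le:saddle}
The Hessian of $V$ is positive definite at $y^\pm$. Every flat critical point lies
in $\Pi$, and there $\nu^\top\nabla^2V\,\nu=\sum_je_j<0$.
\end{Lemma}

\begin{proof}
We have $\nabla V=\sum_je_j(y-a_j)$ and
$\nabla^2V=(\sum_je_j)I+2\sum_j(y-a_j)(y-a_j)^\top$. Off $\Pi$, the vectors $y-a_j$
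are linearly independent. This gives the first claim and shows that flat critical
points lie in $\Pi$. Next, $e_j=2(y-a_j)^\top(y-y^+)-\|y-y^+\|^2$. Multiplying by
$e_j$ and summing at a flat critical point gives
$0<\sum_je_j^2=-\|y-y^+\|^2\sum_je_j$.
\end{proof}

The next lemma bounds the time spent away from critical points. It uses the curve of
least gradient on the level sets, an idea of Kurdyka and D'Acunto
\cite{kurdyka,dacunto}.

\begin{Lemma}\label{le:clock}
The function $V$ has a compact critical set and finitely many critical values. There
is a constant $C_d$, depending only on $d$, with the following property. Along any
solution of $\dot y\in\mc K(\nabla V(y))$, $V$ is nonincreasing, and the set
$\{t:\nabla V(y(t))\ne0\}$ has measure at most
\begin{itemize}
\item[(a)] $C_d\,\ell/\eta$, if $\|y(0)-a_1\|\le4\ell$;
\item[(b)] $\displaystyle\tau:=C_d\Big(\frac{\ell}{\eta}
+\frac{\ell^{1-3\alpha}}{k(3\alpha-1)}\Big)$ for every $y(0)$, if $\alpha>1/3$.
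\end{itemize}
\end{Lemma}

\begin{proof}
Put the origin at $a_1$ and let $S=256\,d\,\ell^4$. If $\|y\|\le4\ell$, then
$|e_j|\le25\ell^2$ and $V\le S$. If $\|y\|\ge4\ell$, then
$\|y\|^2/2\le e_j\le2\|y\|^2$ and $y^\top(y-a_j)\ge\frac34\|y\|^2$, so
\begin{equation}\label{eq:far}
\tfrac d{16}\|y\|^4\le V(y)\le d\|y\|^4,\qquad\|\nabla V(y)\|\ge\tfrac34\|y\|^3 .
\end{equation}
Hence the critical set is compact, and $V\le S$ implies $\|y\|\le8\ell$.

For $s>0$, let $m(s)=\min\{\|\nabla V(y)\|:V(y)=s\}$. By (F2), we can select a
minimizer $\chi(s)$ that is semialgebraic in $s$ and in the parameters $(a_j,r_j)$.
Each coordinate of $\chi$ has a number of monotone $C^1$ pieces that is bounded in
terms of $d$ alone. Differentiating $V(\chi(s))=s$ gives $1\le m(s)\|\chi'(s)\|$ for
all but finitely many $s$. So there are finitely many critical values, and
\begin{equation}\label{eq:talweg}
\int_0^S\frac{ds}{m(s)}\le\int_0^S\|\chi'(s)\|\,ds\le C_d\,\ell .
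\end{equation}
Along a solution, \eqref{eq:K} gives
\begin{equation}\label{eq:Vdot}
\dot V\le-\eta\|\nabla V\|-k\|\nabla V\|^{1+\alpha}.
\end{equation}
By the change of variables $s=V(y(t))$, the measure in question is at most
$\int_0^{V(y(0))}(\eta m+km^{1+\alpha})^{-1}ds$. With \eqref{eq:talweg}, this proves
(a). For $s>S$, \eqref{eq:far} gives $m(s)\ge\frac34(s/d)^{3/4}$. If $\alpha>1/3$,
it follows that $\int_S^\infty m^{-1-\alpha}ds\le8d\,\ell^{1-3\alpha}/(3\alpha-1)$.
Taking $C_d\ge8d$ proves (b).
\end{proof}

\begin{Lemma}\label{le:bound}
Fix the gains, the desired distances and numbers $b,\delta>0$. Suppose that
$\|\sigma B(t)\|\le b$ on $[0,t_1]$. Then $\|x\|$ is bounded on $[0,t_1]$ by a
constant that depends only on these data and on a bound for $\|x(0)\|$. If
$\alpha>1/3$, it is bounded on $[\delta,t_1]$ by a constant that depends only on
these data. Neither constant depends on $t_1$.
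\end{Lemma}

\begin{proof}
Suppose that the neighbors of $i$ are bounded by $R_0$ on $[t_0,t_1]$, and let
$y=x_i-\sigma B_i$. Then $\dot y\in\mc K(z_i)$, and $z_i=d\|y\|^2y+O(\|y\|^2)$ for
large $\|y\|$. So there is $R_1$, depending only on $R_0$ and the data, such that
$\frac d{dt}\|y\|\le-\frac k2\|y\|^{3\alpha}$ whenever $\|y\|\ge R_1$. Hence
$\|y(t)\|\le\max\{R_1,\|y(t_0)\|\}$. If $\alpha>1/3$, we also have
\[
\|y(t)\|\le\max\Big\{R_1,\ \big(\tfrac k2(3\alpha-1)(t-t_0)\big)^{-1/(3\alpha-1)}\Big\}.
\]
Both claims follow by induction on $i$. For the second, allot the time $\delta/n$ to
each follower.
\end{proof}

\subsection{Flat traps in the absence of noise}
Lemma~\ref{le:saddle} concerns neighbors that have already settled. Before they
settle, a critical point in their hyperplane can be a minimum. The follower may
reach it in finite time and ride it while it turns into a saddle.

\begin{Theorem}\label{th:trap}
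Let $d\in\{2,3\}$, $n=d+2$ and $\sigma=0$, and fix any $k,\gamma>0$ and
$\alpha\in(0,1)$. There is a nonempty open set of desired distances satisfying
Assumption~\ref{as:shape}, and for each of them a nonempty open set of initial
conditions $x(0)$ and a time $t_1>0$, with the following property. For each such
$x(0)$, all constant frames $U_i$ and every measurable $f(t)$ with
$\|f\|\le\gamma/12$:
\begin{itemize}
\item[(i)] along every Filippov solution, follower $n$ lies in the hyperplane of its
neighbors for $t\in[t_1/2,t_1]$;
\item[(ii)] along some Filippov solution it stays there forever, and $x$ does not
converge to $\mc D$;
\item[(iii)] two other Filippov solutions reach two different points of $\mc D$.
\end{itemize}
Moreover, the potential of each follower is initially below its threshold
$\vartheta$.
\end{Theorem}

\begin{proof}
Write $y=x_{d+1}$ and $q=x_{d+2}$. Up to a translation, consider the reference
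configuration
\[
\begin{array}{lllll}
d=2:&x_1=(0,1),&x_2=(-1,0),&y^0=(1,0),&q^0=0,\\
d=3:&x_1=(0,0,1),&x_{2},x_3=(-1,\pm1,0),&y^0=(1,0,0),&q^0=0.
\end{array}
\]
Let $\Gamma^0$ be its list of distances. Its first simplex is nondegenerate and its
second is flat. For desired distances $\Gamma$ near $\Gamma^0$, place the leaders and
a target $y^*$ of the first follower near their reference positions, smoothly in
$\Gamma$.

\emph{A moving critical point.} Let $P(q,y)$ be the potential of follower $n$, and
let $\Pi(y)$ be the hyperplane through its neighbors. At the reference, the
restriction of $P$ to $\Pi$ is proper and has the unique zero $q^0$, with positive
definite Hessian. So for $(y,\Gamma)$ near $(y^0,\Gamma^0)$, the restriction has a
unique global minimizer $g(y)$, which is smooth in $(y,\Gamma)$. By reflection
symmetry, $g(y)$ is a critical point of $P(\cdot,y)$. The Hessian there is positive
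definite along $\Pi(y)$, and its normal eigenvalue is $\lambda(y)=\sum_je_j$. If
$\lambda(y)=0$, then $\sum_je_j=0$ and $\sum_je_jx_j=0$. The neighbors are affinely
independent, so in that case $P(g(y),y)=0$.

At the reference, linearizing $\sum_je_j(g-x_j)=0$ gives
$\big(\sum_{j\in\mc N_n}x_jx_j^\top\big)\delta g=y^0y^{0\top}\delta y$. This
determines the components of $\delta g$ along $\Pi$. The normal component is half
that of $\delta y$, because $y^0$ has barycentric weight $1/2$ in $q^0$. Thus, at
the reference,
\[
Dg=\diag(\tfrac12,\tfrac12)\ \ (d=2),\qquad
Dg=\diag(\tfrac13,0,\tfrac12)\ \ (d=3),\qquad
\frac{\partial\lambda}{\partial y_1}=\frac{4(d-1)}d>0 .
\]
We have $\|\dot y\|\le k\|z_{d+1}\|^\alpha+(\sqrt3+\frac1{12})\gamma$ and
$\frac12(\sqrt3+\frac1{12})+\frac1{12}<0.992$. Hence there is a neighborhood $\mc B$
of $y^0$ on which, for $\Gamma$ near $\Gamma^0$, we have
$\partial\lambda/\partial y_1>0$ and
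\begin{equation}\label{eq:slow}
\|f+Dg(y)\dot y\|\le0.995\,\gamma .
\end{equation}

\emph{Choice of the data.} The first follower's potential is nonincreasing and has a
nondegenerate zero at $y^*$. So there is a ball $\mc B_0$ around $y^0$ such that, for
$\Gamma$ near $\Gamma^0$, any $y(0)\in\mc B_0$ is below the first threshold and
$y(t)$ stays in $\mc B$. By Lemma~\ref{le:clock}, $y$ then reaches $y^*$ in finite
time. For $\Gamma$ close enough to $\Gamma^0$, the ball $\mc B_0$ contains both $y^*$
and a point where $\lambda>0$. Among these $\Gamma$, those satisfying
Assumption~\ref{as:shape} form an open set. It is nonempty, as one sees by lifting
$q^0$ slightly off the hyperplane.

Fix such a $\Gamma$. By Lemma~\ref{le:saddle}, $\lambda(y^*)<0$, and the second
threshold is $P(g(y^*),y^*)>0$. Since $P(g(y),y)$ vanishes where $\lambda$ does, we
can choose $\bar y\in\mc B_0$ with $\lambda(\bar y)>0$ and with
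$P(g(\bar y),\bar y)$ below that threshold. The initial conditions will form a small
neighborhood of $(\bar y,g(\bar y))$.

\emph{Proof of (i).} Since $\dot y$ is bounded, there is $t_1>0$ such that
$\lambda(y(t))\ge\lambda(\bar y)/2$ on $[0,t_1]$ whenever $y(0)$ is near $\bar y$.
Let $\xi=q-g(y)$ and $E(\xi,y)=P(g(y)+\xi,y)-P(g(y),y)$. On this time interval and
for small $\xi$, both $\sqrt E$ and $\|z_n\|$ are comparable to $\|\xi\|$. Also,
$\nabla_\xi E=z_n$ and $\nabla_yE=O(\|\xi\|^2)$. Since
$\dot\xi=u_n-(f+Dg\,\dot y)$, \eqref{eq:slow} gives
\[
\dot E\le-0.005\,\gamma\|z_n\|+O(\|\xi\|^2)\le-c\sqrt E ,
\]
where $c>0$ does not depend on $f$ or the frames. If $\xi(0)$ is small enough, then
$\xi=0$ on $[t_1/2,t_1]$.

\emph{Proof of (ii).} Take any solution, keep its component $y$, and set $q=g(y)$
for $t\ge t_1$. Then $z_n=0$. By \eqref{eq:slow}, the required input
$u_n=f+Dg\,\dot y$ lies in the cube $\gamma U_n^\top[-1,1]^d$. The whole cube is
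available in Filippov's sense, together with any Filippov velocity of $y$. Indeed,
$\lambda(y')\ne0$ for almost every $y'\in\mc B$. For such $y'$ the Hessian at $g(y')$
is nonsingular, so every sign pattern of $U_nz_n$ occurs on open sets arbitrarily
near $(y',g(y'))$. We have thus obtained a Filippov solution. It comes to rest at
$(y^*,g(y^*))\notin\mc D$.

\emph{Proof of (iii).} At a time when this solution is at rest, start Filippov
solutions from $(y^*,g(y^*)\pm\varepsilon\nu)$. By Lemma~\ref{le:saddle}, they have
$P<\min_\Pi P$ for small $\varepsilon>0$, so they never meet $\Pi$. By
Lemma~\ref{le:clock}(a), each reaches the zero on its own side within a time
independent of $\varepsilon$. Letting $\varepsilon\to0$ and using (F3) gives the two
required continuations.
\end{proof}

\begin{Remark}
Theorem~\ref{th:trap} does not contradict \cite[Theorem 2]{vu}, which concerns the
first follower. It shows that the induction over the followers cannot be run by
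checking each threshold at time zero.
\end{Remark}

\subsection{Escape from a strict saddle}
The following estimate is not specific to formations. The saddle may be degenerate or
nonisolated, and the drift may be chosen by an adversary.

\begin{Theorem}\label{th:escape}
Let $W$ be real analytic on a neighborhood $\mc O$ of a critical point $c\in\R^N$,
and suppose that $H=\nabla^2W(c)$ has a negative eigenvalue. Let $\eta_0,M>0$. There
are an open ball $\mc U\subset\mc O$ centered at $c$ and constants $a,C,\kappa_0>0$
with the following property. Let $0<\sigma^2\le\kappa\le\kappa_0$ and
$dX=v\,dt+\sigma\,dB$, where $v$ is progressively measurable and
\begin{equation}\label{eq:descent}
\|v\|\le M,\qquad\nabla W(X)^\top v\le-\eta_0\|\nabla W(X)\|
\qquad\text{whenever }X\in\mc O .
\end{equation}
Then the exit time $\theta$ of $X$ from
$\mc U_\kappa=\{X\in\mc U:\|\nabla W(X)\|<\kappa\}$ satisfies
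$\mathbb E\,\theta\le C\kappa^a$.
\end{Theorem}

\begin{proof}
We may assume that $W(c)=0$ and $\eta_0\le1\le M$. Let $\mu$ be the least modulus of
a nonzero eigenvalue of $H$. Then $\|H\xi\|^2\ge\mu|\xi^\top H\xi|$ for all $\xi$,
and there is a unit vector $\nu$ with $\nu^\top H\nu\le-\mu$. Put
\[
L=\|H\|+1,\qquad A=\frac{2NL}{\eta_0},\qquad
\lambda=\frac{\eta_0^2\mu}{16M^2},\qquad C_2=1+\frac8{\eta_0\mu}.
\]
Let $\varepsilon\in(0,1)$ be small in terms of $H,\eta_0,M$, as required in Step 2.
Choose $\mc U$ so that the concentric ball of twice the radius lies in $\mc O$, and
so that (F1) and $\|\nabla^2W-H\|\le\varepsilon$ hold on that larger ball. Choose
$\kappa_0\le1$ so that $(1+C_2)\kappa_0$ is less than the radius of $\mc U$. Let
$\mc Z=\{\|\nabla W\|\le A\sigma^2\}$.

\emph{Step 1: the process soon enters $\mc Z$ or leaves $\mc U_\kappa$.} Let
$b=2\kappa\sigma^2/\eta_0$, and let $\varphi$ be a primitive of
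\[
\psi(s)=\frac1{(s^2+b^2)^{\omega/2}}+\frac{b^2}{\sigma^2(s^2+b^2)} .
\]
The logarithmic derivative of each term has modulus at most $1/b$, so
$|\psi'|\le\psi/b$. By It\^o's formula, the drift of $\varphi(W(X))$ on
$\mc U_\kappa\setminus\mc Z$ is at most
\[
\psi(W)\Big(-\eta_0\|\nabla W\|+\frac{NL\sigma^2}2
+\frac{\sigma^2\kappa}{2b}\|\nabla W\|\Big)
\le-\frac{\eta_0}2\,\psi(W)\|\nabla W\| .
\]
If $|W|\ge b$, the first term of $\psi$ and (F1) give
$\psi(W)\|\nabla W\|\ge1/(2C_0)$. If $|W|\le b$, the second term gives
$\psi(W)\|\nabla W\|\ge A/2\ge1$. So the drift is at most $-\eta_0/(4C_0)$.

On $\mc U_\kappa$ we have $|W|\le(C_0\kappa)^{1/\omega}$. Hence the oscillation of
$\varphi(W)$ there is at most
\[
\frac2{1-\omega}(C_0\kappa)^{1/\omega-1}+\frac{\pi b}{\sigma^2}=O(\kappa^a),
\qquad a=\min\{1,\,1/\omega-1\}.
\]
By optional stopping, from any stopping time, the conditional expected time to leave
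$\mc U_\kappa\setminus\mc Z$ is at most $C_1\kappa^a$. The constant $C_1$ does not
depend on $\sigma$, $\kappa$ or $v$.

\emph{Step 2: from $\mc Z$, the process leaves $\mc U_\kappa$ with probability
bounded below.} Suppose that $X=X_0\in\mc U_\kappa\cap\mc Z$ at a stopping time.
Restart time and $B$ there. Let $R=\max\{A,M\}/\varepsilon$, and consider the event
\[
\mc E=\big\{\|\sigma B(t)-R\sigma^2\nu\|\le\sigma^2+\varepsilon t
\ \text{ for all }t\ge\sigma^2\big\}.
\]
It is independent of the past. By Brownian scaling, its probability is
\[
p_0=\mathbb P\big(\|B(t)-R\nu\|\le1+\varepsilon t\ \text{ for all }t\ge1\big),
\]
which does not depend on $\sigma$. We have $p_0>0$, because $B$ has full support on
bounded intervals, has independent increments, and satisfies $B(t)/t\to0$.

We claim that on $\mc E$ the process leaves $\mc U_\kappa$ by time $C_2\kappa$.
Suppose that it does not. For $\sigma^2\le t\le C_2\kappa$, define
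\[
\xi(t)=R\sigma^2\nu+\int_0^tv\,ds,\qquad Y=X_0+\xi,\qquad
\rho(t)=R\sigma^2+Mt,\qquad D=W(X_0)-W(Y).
\]
Then $\|X-Y\|\le\sigma^2+\varepsilon t$, so $Y$ stays in the larger ball. Moreover,
$\|\xi\|\le\rho$, $\|X-Y\|\le\varepsilon\rho$ and
$\|\nabla W(X_0)\|\le\varepsilon\rho$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
D=-\tfrac12\xi^\top H\xi+O(\varepsilon\rho^2),\qquad
\nabla W(Y)=H\xi+O(\varepsilon\rho),\qquad
\nabla W(X)=H\xi+O(\varepsilon\rho).
\end{equation}
In this step, the implied constants depend only on $H$, $\eta_0$ and $M$.

At $t=\sigma^2$ we have $\|\xi-\rho\nu\|\le2M\sigma^2\le2\varepsilon\rho$. Therefore
$D\ge(\mu/2-O(\varepsilon))\rho^2>\lambda\rho^2$ at that time. Whenever
$D\ge\lambda\rho^2$, \eqref{eq:taylor} gives $|\xi^\top H\xi|\ge\lambda\rho^2$, and so
\begin{equation}\label{eq:Hxi}
\|H\xi\|\ge\sqrt{\mu\lambda}\,\rho=\frac{\eta_0\mu}{4M}\,\rho .
\end{equation}
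At almost every such time, \eqref{eq:descent}--\eqref{eq:Hxi} yield
\[
\dot D=-\nabla W(Y)^\top v\ge\eta_0\|H\xi\|-O(\varepsilon\rho)
\ge\big(4\lambda M-O(\varepsilon)\big)\rho\ge2\lambda M\rho
=\frac d{dt}(\lambda\rho^2).
\]
Thus $D-\lambda\rho^2$ starts positive and cannot decrease while it is positive. So
\eqref{eq:Hxi} holds throughout the interval. With \eqref{eq:taylor}, it gives
$\|\nabla W(X(t))\|\ge\eta_0\mu\rho/(8M)\ge\eta_0\mu t/8$. At $t=C_2\kappa$ this
exceeds $\kappa$, which is a contradiction.

\emph{Step 3: repetition.} Wait until $X$ leaves $\mc U_\kappa\setminus\mc Z$, and
then for a further time $C_2\kappa$. Given the past, such a round has expected length
at most $(C_1+C_2)\kappa^a$. It contains an exit from $\mc U_\kappa$ with probability
at least $p_0$. Repeating the round gives
$\mathbb E\,\theta\le(C_1+C_2)\kappa^a/p_0$.
\end{proof}

\subsection{Stability analysis under vanishing noise}
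With noise, no follower ever settles exactly, so it cannot simply be treated as a new
leader. Instead, we apply Theorem~\ref{th:escape} to a follower together with all of
its predecessors.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{as:shape}--\ref{as:speed} hold.
\begin{itemize}
\item[(a)] Let $1/3<\alpha<1$, and let $C_d$ be the constant of
Lemma~\ref{le:clock}. Put
\[
T=(n-d+1)\,C_d\Big(\frac\ell\eta+\frac{\ell^{1-3\alpha}}{k(3\alpha-1)}\Big).
\]
Then, for all $\varepsilon,h>0$,
\begin{equation}\label{eq:main}
\lim_{\sigma\to0^+}\ \sup\ \mathbb P\Big(\min_{x^*\in\mc D}\
\max_{t_0\le t\le t_0+h}\|x(t)-x^*\|\ge\varepsilon\Big)=0 .
\end{equation}
The supremum is over all $t_0\ge T$ and all solutions of
\eqref{eq:sde}--\eqref{eq:law} with noise intensity $\sigma$. In particular, it is
over all initial conditions, frames and admissible leader velocities.
\item[(b)] Let $0<\alpha\le1/3$. Then no finite $T$ has this property. However, for
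each bounded set of initial conditions there is a $T$ such that \eqref{eq:main} holds
with $t_0=T$ for the solutions that start in the set.
\end{itemize}
\end{Theorem}

Since $x$ is measured relative to the leaders, \eqref{eq:main} expresses both shape
keeping and tracking.

\begin{proof}
We first prove (a), where $T=(n-d+1)\tau$. A time shift of a solution is a solution,
so we may take $t_0=T$. Let $x^m$ be any sequence of solutions with $\sigma_m\to0$.

\emph{Step 1: limit paths.} With probability tending to one,
$\|\sigma_mB\|\le\sqrt{\sigma_m}$ on $[0,T+h]$. On this event, Lemma~\ref{le:bound}
bounds $x^m$ on $J=[\tau,T+h]$ by a constant. Let $\mc X$ be the set of solutions of
\begin{equation}\label{eq:incl}
\dot x_i\in\mc K(z_i),\qquad i\in\mc F,
\end{equation}
on $J$ with the same bound. By (F3), $\mc X$ is compact. Applying (F3) to
$x^m-\sigma_mB$ shows that the uniform distance from $x^m$ to $\mc X$ tends to zero in
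probability (compare \cite{buckdahn}). After passing to a subsequence, $x^m$ converges
in law to a random path $\bar x\in\mc X$. The event in \eqref{eq:main} is closed in
path space. So it suffices to show that, almost surely, $\bar x$ rests at a point of
$\mc D$ on $[T,T+h]$.

\emph{Step 2: a joint potential.} Fix $x^*\in\mc D$ and $i\in\mc F$. For a follower
$j\le i$, let $V_j^*$ be its potential with its neighbors frozen at their positions in
the realization $x^*$. Let $\zeta_j=\nabla V_j^*(x_j)$ and $X=(x_{d+1},\dots,x_i)$.
Define the compact set
\[
\mc C_i(x^*)=\big\{(x^*_{d+1},\dots,x^*_{i-1},y):\
y\text{ is a flat critical point of }V_i^*\big\},
\]
and fix $c\in\mc C_i(x^*)$. On a small neighborhood $\mc O$ of $c$, the drift $v$ of
$X$ is bounded by some $M$. By Lemma~\ref{le:saddle}, we also have
$\|x_l-x_l^*\|=O(\|\zeta_l\|)$ there for $d<l<i$. Hence
$\|z_j-\zeta_j\|=O(\sum_{d<l<j}\|\zeta_l\|)$. Since $z_j^\top v_j\le-\eta\|z_j\|$,
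there is a constant $C'$ such that, on $\mc O$,
\[
\zeta_j^\top v_j\le-\eta\|\zeta_j\|+(M+\eta)\|z_j-\zeta_j\|
\le-\eta\|\zeta_j\|+C'\sum_{d<l<j}\|\zeta_l\| .
\]
Define $\Lambda_l=1+(2C'/\eta)\sum_{l<j\le i}\Lambda_j$ for $l=i,i-1,\dots,d+1$, and
let $W(X)=\sum_j\Lambda_jV_j^*(x_j)$. Then
\[
\nabla W^\top v\le-\frac\eta2\sum_j\Lambda_j\|\zeta_j\|\le-\frac\eta2\|\nabla W\|
\qquad\text{on }\mc O .
\]
The polynomial $W$ is critical on all of $\mc C_i(x^*)$. By Lemma~\ref{le:saddle}, its
Hessian at $c$ has a negative eigenvalue. So Theorem~\ref{th:escape} applies with
$\eta_0=\eta/2$ and provides a ball $\mc U$ around $c$.

\emph{Step 3: limit paths do not dwell at flat critical points.} Let $X^m$ and
$\bar X$ be the corresponding components of $x^m$ and $\bar x$. For $t_1<t_2$ in $J$,
the paths that stay in $\mc U_\kappa$ on $[t_1,t_2]$ form an open set. Convergence in
law, Markov's inequality and Theorem~\ref{th:escape} give
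\[
\mathbb P\big(\bar X\in\mc U_\kappa\text{ on }[t_1,t_2]\big)
\le\liminf_{m\to\infty}\mathbb P\big(X^m\in\mc U_\kappa\text{ on }[t_1,t_2]\big)
\le\frac{C\kappa^a}{t_2-t_1}.
\]
Letting $\kappa\to0$ shows that, almost surely, $\bar X$ does not stay in
$\mc U\cap\mc C_i(x^*)$ on $[t_1,t_2]$. Now cover $\mc C_i(x^*)$ by finitely many such
balls, and take the union over rational $t_1,t_2$, over $i$ and over $x^*$. We conclude
that, almost surely, for every $i$ and $x^*$, the path $\bar X$ stays in
$\mc C_i(x^*)$ on no interval of positive length.

\emph{Step 4: induction.} Fix a path $\bar x$ with this property. Suppose that, from
time $(i-d)\tau$ on, the followers before $i$ rest at their positions in some
$x^*\in\mc D$. This is vacuous for $i=d+1$. From that time on, $\bar x_i$ solves
$\dot y\in\mc K(\nabla V_i^*(y))$.

If $\bar x_i$ visited flat critical points of the same value at two different times,
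then $V_i^*$ would be constant in between. By \eqref{eq:Vdot}, $\bar X$ would stay in
$\mc C_i(x^*)$ on that interval, contrary to Step 3. There are finitely many critical
values, so $\bar x_i$ is at a flat critical point only finitely many times. By
Lemma~\ref{le:clock}(b), $V_i^*$ is therefore positive for a time of at most $\tau$.
As $V_i^*$ is nonincreasing, $\bar x_i$ rests at one of its two zeros from time
$(i-d+1)\tau$ on. This completes the induction and proves (a).

For (b), consider first a bounded set of initial conditions. The first bound of
Lemma~\ref{le:bound} confines the limit paths to a ball that does not depend on the
time horizon. Enlarge $\ell$ to at least its radius. The argument above then applies
with Lemma~\ref{le:clock}(a), and with $C_d\ell/\eta$ in place of $\tau$.

Finally, if $\alpha\le1/3$, then $\|v_{d+1}\|\le C''(1+\|x_{d+1}\|)$ for a constant
$C''$. Let $y=x_{d+1}-\sigma B_{d+1}$. On the event that $\|\sigma B\|\le1$ on
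$[0,T]$, Gr\"onwall's inequality gives $2+\|y(T)\|\ge e^{-C''T}(2+\|y(0)\|)$. The
right-hand side is unbounded over the initial conditions, so no uniform $T$ exists.
\end{proof}

\begin{Remark}
No forward complete, memoryless, locally Lipschitz law that vanishes at both mirror
targets can satisfy \eqref{eq:main}, even with $f=0$ and one follower. Its noise-free
time-$T$ map is continuous and fixes $y^+$ and $y^-$, so it sends some initial point
into $\Pi$. As $\sigma\to0$, the noisy solutions from that point converge to the
noise-free one. Thus the loss of uniqueness seen in Theorem~\ref{th:trap} is also what
makes a fixed time possible.
\end{Remark}

\section{Examples}
\subsection{A strip of equilateral triangles}
The first simulation in \cite{vu} has nine planar agents, desired distances equal to
$2$, and parameters $\alpha=1/2$, $k=1$, $\gamma=2$. Its leader velocity satisfies
$\|f\|\le\sqrt2$. The followers start at random positions, which need not meet the
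thresholds. Theorem~\ref{th:main}(a) applies with $\eta=2-\sqrt2$ and $\ell=2$. In the
limit of vanishing noise, one settling time serves for all initial positions. This
includes followers that start arbitrarily far away, on the leaders' line, or all at the
same point.

\subsection{A chain of regular tetrahedra}
Let $d=3$ and let all desired distances equal $1$. Put the origin at the centroid of a
follower's settled neighbors. Then $\|a_j\|^2=1/3$, and $\sum_ja_ja_j^\top$ acts as
$\frac12I$ on $\Pi$. For $y\in\Pi$, this gives
\[
\nabla V(y)=(3\|y\|^2-1)\,y .
\]
Every point of the circle through the three neighbors is therefore a flat critical
point. Estimates for nondegenerate saddles do not cover this basic shape, whereas
Theorems \ref{th:escape} and \ref{th:main} do.

\section{Conclusions}
Without noise, the signum tracking law of \cite{vu} can have trapped Filippov solutions
from an open set of initial conditions. With nondegenerate desired simplices, a strict
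speed margin and $1/3<\alpha<1$, the same law converges globally and in fixed time in
the limit of vanishing noise. We have not computed the constant $C_d$ or a rate in
$\sigma$ for \eqref{eq:main}. The case $\eta=0$ remains open, as does the probability
with which each mirror image is selected.

\end{document}
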